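# Estimating Connectivity Matrices without Communities in Multi-layer Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing procedures for the scaled connectivity matrices of a multi-layer stochastic block model first estimate the communities or their eigenspace. We determine when this step can be avoided, as the number of communities $K$ grows. For a class of models closed under direct sums, the matrices can be estimated consistently, up to one common rotation, at every expected degree $d\ge K^{-o(1)}$ if and only if the class is hyperfinite. This means that one rotation makes all layers nearly block diagonal with bounded blocks. Such degrees include networks in which almost every node is isolated. For commuting layers and bounded $d$, the minimax risk has order $1\wedge\{\log(e+1/d)/\log K\}^2$. For two or more unrestricted layers it has order $1\wedge d^{-1}$, however large the communities are. At fixed degree, a new entropy argument shows that sparsely interacting groups of communities become too large for consistent estimation at size $\log K/\log\log K$. The results need no rank or eigengap condition, provide confidence sets, and extend to degree-corrected models.

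## 1 Introduction

A multi-layer network records several kinds of relations among one set of nodes, such as trade between countries in different commodities. In the multi-layer stochastic block model (multi-layer SBM), the layers share a partition into $K$ communities, and each layer has its own connectivity matrix. Questions about how the layers resemble one another are therefore questions about these matrices.

Arroyo et al. (2021) wrote the population matrix of layer $l$ as $UM_lU^T$, where $U$ is a common eigenspace and $M_l$ is the scaled connectivity matrix. They, and Zheng and Tang (2022), proved limit theorems for estimates of $M_1,\dots,M_L$ up to a common rotation. Su, Guo and Yang (2024) used the bias-adjusted sum of squares of Lei and Lin (2023) to allow rank-deficient layers. Their theory assumes fixed $K$, at least logarithmic degrees, and an eigenvalue condition on the sum of squared connectivity matrices. Later work studies optimal subspace inference (Agterberg, 2026) and debiasing in latent space models (Liu, Xu and Zhang, 2026; Xie and Huang, 2026).

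All these procedures reach the connectivity matrices through an estimate of the node-level structure. With two symmetric communities and bounded degrees, the parameters are indeed estimable only when the communities are weakly recoverable (Mossel, Neeman and Sly, 2015). With many communities, recent work concerns recovery (Chin et al., 2025; Carpentier, Giraud and Verzelen, 2025). To our knowledge, it has not been determined when the matrices of several layers can be estimated jointly.

The common rotation is what makes the question difficult. One matrix up to rotation is a spectrum, and spectra can be estimated from cycle statistics without eigenvectors, as Kong and Valiant (2017) showed for covariance matrices. Several matrices up to one rotation also encode the relative positions of their eigenvectors.

We make three contributions. First, we characterize the classes, closed under direct sums, for which joint estimation is possible at all degrees $d\ge K^{-o(1)}$: they are the hyperfinite classes (Theorem 1). One estimator works for all of them. Second, we find the minimax rates for commuting and for unrestricted layers (Theorem 2). One layer is consistently estimable exactly when $d\ge K^{-o(1)}$, whereas two unrestricted layers are consistently estimable exactly when $d\to\infty$. Third, we prove consistency whenever the products of the layers span a space of subexponential dimension at one length scale (Theorem 3). This locates the transition at fixed degree (Theorem 4).

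Theorem 1 uses the theorems of Connes (1976) and Jung (2007) on amenable von Neumann algebras. Its closest analogue is the theorem of Newman and Sohler (2013) that hyperfinite graphs are determined by their local statistics. The entropy argument adapts an idea of Kaimanovich and Vershik (1983) to finitely many noisy traces. For related notions in operator algebras, see Kirchberg and Vaillant (1992) and Das and Peterson (2022).

Section 2 gives the model and estimators, and Section 3 the results. Section 4 treats degree correction and Section 5 concludes. Proofs are in the Appendix.

## 2 Methodology

*Notation:* We write $[n]=\{1,\dots,n\}$ and $J_m$ for the $m\times m$ matrix of ones. The spectral (or Euclidean), Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For a $K\times K$ matrix $X$, put
$$\tau(X)=\operatorname{tr}(X)/K,\qquad \|X\|_\tau=\|X\|_F/\sqrt K,\qquad \|X\|_{\tau,1}=\|X\|_*/K.$$
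A *tuple of size $K$* is a list $S=(S_1,\dots,S_L)$ of real symmetric $K\times K$ matrices with $\|S_l\|_2\le1$. It is *stochastic* if all entries are nonnegative and all rows sum to one. Direct sums are taken layer by layer, and $S^{\oplus t}$ is the sum of $t$ copies. For a word $w=(l_1,\dots,l_j)$ of length $|w|=j$, put $w(S)=S_{l_1}\cdots S_{l_j}$ and $\tau_S(w)=\tau(w(S))$. Positive constants $c,C$ may change from line to line.

### 2.1 Multi-layer SBMs

There are $n=Kr$ nodes, divided into $K$ communities of size $r$ by unknown labels $g_i\in[K]$. The symmetric adjacency matrices $A_1,\dots,A_L$ have zero diagonals and independent entries
$$A_{l,ij}\sim\operatorname{Bernoulli}(\rho B_{l,g_ig_j}),\qquad i<j.$$
With $\Theta$ the membership matrix, the population matrices are
$$Q_l=\rho\Theta B_l\Theta^T=UM_lU^T,\qquad U=\Theta/\sqrt r,\qquad M_l=r\rho B_l.$$
Until Section 4, all rows of all $Q_l$ sum to a known number $d$, which we call the degree. Then $S_l=M_l/d$ defines a stochastic tuple, and every stochastic tuple arises in this way. The entry $S_{l,uv}$ is the share of the layer-$l$ connections of community $u$ that go to community $v$.

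The parameter is the tuple up to a common rotation, so we use the loss
$$\delta(S,S')^2=\min_{Z\in\mathbb O(K)}\sum_{l=1}^L\|ZS_lZ^T-S_l'\|_\tau^2 .$$
For tuples this is at most $4L$. The scale is natural when a typical community sends a fixed share of its connections to a bounded number of communities, since then $\|S_l\|_\tau\asymp1$. For a class $\mathcal C$ of stochastic tuples, the minimax risk is
$$\mathcal R(\mathcal C)=\inf_{\hat S}\ \sup\ \mathbb E\,\delta(\hat S,S)^2 .$$
The supremum is over the members of $\mathcal C$ of size $K$ and over all labelings. It is zero if there are no such members.

### 2.2 Estimation of the scaled connectivity matrices

For a word $w=(l_1,\dots,l_j)$ with $j\ge3$, count the cycles that follow the layers in that order:
$$\hat\tau(w)=\frac1{Kd^j}\sum_{i_1,\dots,i_j\ \text{distinct}}A_{l_1,i_1i_2}A_{l_2,i_2i_3}\cdots A_{l_j,i_ji_1}.$$
With $\gamma$ as in Assumption 1 below, set
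$$k=\Big\lfloor\frac{\gamma\log K}{(28+4\log L)\log(e+1/d)}\Big\rfloor,\qquad \varepsilon_K=K^{-\gamma/4}.$$
Note that $\varepsilon_K\le e^{-7k}$. Define the discrepancy
$$\mathcal D(S')=\max_{3\le|w|\le k}|\hat\tau(w)-\tau_{S'}(w)|,$$
with $\mathcal D=0$ if $k<3$. Letting $S'$ range over all tuples of size $K$, the estimator and the confidence set are
$$\hat S\in\arg\min_{S'}\mathcal D(S'),\qquad \hat M_l=d\hat S_l,\qquad \hat{\mathcal S}=\{S':\mathcal D(S')\le\varepsilon_K\}.\tag{1}$$

For unrestricted layers we use a regularized sum-of-squares method. Let
$$\hat P\in\arg\max\Big\{\Big\langle\sum_lA_l^2,P\Big\rangle:\ 0\preceq P\preceq I,\ P_{ii}\le\mu/r\ \text{for all }i\Big\},\tag{2}$$
where $\mu=1$ until Section 4. Put $\tilde Q_l=\hat PA_l\hat P$, let $\hat U$ contain the $K$ leading eigenvectors of $\sum_l\tilde Q_l^2$, and set $\tilde S_l=\hat U^T\tilde Q_l\hat U/d$. This requires one semidefinite program and one eigendecomposition.

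## 3 Asymptotic properties

**Assumption 1.** The number of layers $L$ is fixed and $K\to\infty$. For a fixed $\gamma\in(0,1]$ we have $r\ge K^\gamma$, and $0<d\le r/2$.

Thus $K$ may grow arbitrarily slowly with $n$, or as fast as any power below one. We write $d\ge K^{-o(1)}$ when $\log(e+1/d)=o(\log K)$, which is equivalent to $k\to\infty$.

Let $\mathcal B_m$ be the set of tuples that one orthogonal change of basis turns into a direct sum of tuples of size at most $m$.

**Definition 1.** A class $\mathcal C$ of tuples is *hyperfinite* if $\sup_{S\in\mathcal C}\delta(S,\mathcal B_m)\to0$ as $m\to\infty$.

Single layers and commuting layers lie in $\mathcal B_1$. For a noncommuting example, define the *community graph* on $[K]$ by joining $u\ne v$ when some $S_{l,uv}>0$. The stochastic tuples whose community graph is planar, or excludes any fixed minor, form a hyperfinite class. Indeed, repeated use of the separator theorem of Alon, Seymour and Thomas (1990) removes $O(K/\sqrt m)$ vertices and leaves components of size at most $m$. Setting those rows and columns to zero costs $O(m^{-1/2})$ in squared loss. A diffuse background of entries that tend to zero uniformly as $K\to\infty$ is also allowed, because entries below $\epsilon$ contribute at most $\epsilon$ to $\|S_l\|_\tau^2$.

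**Theorem 1.** *Suppose Assumption 1 holds. For every stochastic tuple, $\mathbb P(S\in\hat{\mathcal S})\ge1-2K^{-\gamma/4}$. Let $\mathcal C$ be a class of stochastic tuples.*

*(a) If $\mathcal C$ is hyperfinite and $d\ge K^{-o(1)}$, then, uniformly over $\mathcal C$,*
$$\mathbb E\,\delta(\hat S,S)^2\to0\qquad\text{and}\qquad\mathbb E\operatorname{diam}_\delta(\hat{\mathcal S})\to0.$$

*(b) If $\mathcal C$ is closed under direct sums and is not hyperfinite, there is $c>0$ such that, for every $\beta>0$,*
$$\limsup_{K\to\infty}\mathcal R(\mathcal C)\ge c\qquad\text{when }d=K^{-\beta}.$$
*Moreover, $\mathcal R(\mathcal C)\not\to0$ for some sequence $d\ge K^{-o(1)}$.*

**Remark 1.** The expected fraction of nodes with an edge in any layer is at most $Ld$. Part (a) applies, for example, at $d=(\log K)^{-100}$. The connectivity matrices are then estimated consistently although almost all nodes are isolated.

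Let $\mathcal C_{\rm com}$ be the class of commuting stochastic tuples and $\mathcal C_{\rm all}$ the class of all stochastic tuples. They coincide when $L=1$.

**Theorem 2.** *Suppose Assumption 1 holds.*

*(a) If $d$ is bounded above, then*
$$\mathcal R(\mathcal C_{\rm com})\asymp1\wedge\Big(\frac{\log(e+1/d)}{\log K}\Big)^2.$$
*The rate is attained by minimizing $\mathcal D$ over commuting tuples. The lower bound holds for every class containing all direct sums of stochastic tuples of sizes one and two.*

*(b) If $L\ge2$, then*
$$\mathcal R(\mathcal C_{\rm all})\asymp1\wedge\frac1d.$$
*For $d\ge1$ the rate is attained by $\tilde S$.*

**Remark 2.** By part (a), the condition $d\ge K^{-o(1)}$ is necessary and sufficient for single layers, commuting layers and planar community graphs. With known labels, $U^TA_lU/d$ has risk $O(1/(rd))$. Part (b) shows that, without the labels, larger communities bring no improvement in the worst case.

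The next result allows blocks whose size grows with $K$. Let $\dim_k(S)$ be the dimension of the span of $\{w(S):0\le|w|\le k\}$, where the empty word gives $I$. Always $\dim_k(S)\le(L+1)^k$.

**Theorem 3.** *Suppose Assumption 1 holds and $d\ge K^{-o(1)}$. The conclusions of Theorem 1(a) hold over any sequence of classes $\mathcal C_K$ with $\sup_{S\in\mathcal C_K}\log\dim_k(S)=o(k)$.*

Fix $\Delta\ge7$. Let $\mathcal G_m$ be the class of stochastic tuples whose community graph has maximum degree at most $\Delta$ and components of size at most $m$.

**Theorem 4.** *Suppose Assumption 1 holds, $L\ge2$, and $d$ is fixed.*

*(a) If $m=o(\log K/\log\log K)$, then $\mathcal R(\mathcal G_m)\to0$, and $\hat S$ is uniformly consistent.*

*(b) If $m\ge24\log K/\log\log K$, then $\liminf_K\mathcal R(\mathcal G_m)>0$.*

**Remark 3.** The homogeneity hypothesis $M_a=M_b$, considered by Su, Guo and Yang (2024), can be tested at much lower degrees. The quantity $\tau((S_a-S_b)^4)\ge\|S_a-S_b\|_\tau^4$ is a combination of traces of words of length four. By Lemma A1 it is consistently estimable when $Kd^4\to\infty$. This gives a consistent test against $\|S_a-S_b\|_\tau\ge c$ for arbitrary tuples. Jin, Ke, Luo and Ma (2025) use related four-cycle statistics.

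## 4 Extension to multi-layer degree-corrected SBMs

In the degree-corrected model, $Q_l=\rho\operatorname{diag}(\psi)\Theta B_l\Theta^T\operatorname{diag}(\psi)$ with $\psi\in(0,1]^n$, and community sizes may differ. Let $\Psi$ be diagonal with $\Psi_{uu}=\sum_{i:g_i=u}\psi_i^2$. Then $Q_l=UM_lU^T$, where $U=\operatorname{diag}(\psi)\Theta\Psi^{-1/2}$ and $M_l=\rho\Psi^{1/2}B_l\Psi^{1/2}$. Put $r=n/K$.

**Assumption E1.** The edges are independent, and $Q_l=UM_lU^T\in[0,1]^{n\times n}$ with $U^TU=I_K$. Every row sum of $Q_l$ is at most a known number $d$. Every row of $U$ has squared norm at most $\mu/r$, for a constant $\mu\ge1$.

The last condition holds if all $\Psi_{uu}\ge r/\mu$. The assumption also covers the common subspace model of Arroyo et al. (2021) with incoherent $U$. It gives $\|M_l\|_2\le d$, so $S=(M_l/d)_l$ is a tuple, though not necessarily a stochastic one.

**Theorem 5.** *Under Assumptions 1 and E1, the coverage bound, Theorems 1(a), 3 and 4(a), and the upper bounds in Theorem 2 hold without requiring $S$ to be stochastic. The constants may depend on $\mu$.*

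The lower bounds carry over because the model of Section 2 is a submodel.

## 5 Conclusion

With many communities, the connectivity matrices can be estimable long after the communities have ceased to be. For classes closed under direct sums, hyperfiniteness is exactly the condition under which several layers can be estimated at the same sparsity as one.

Three questions remain open. We do not know a polynomial-time algorithm for (1). Theorems 1(a) and 3 give no explicit rate. Finally, the necessity in Theorem 1 concerns the whole range $d\ge K^{-o(1)}$. At one fixed degree we have treated the classes of Theorems 2 and 4, but we have no characterization of all estimable classes.

## Appendix

Appendix A.1 contains the technical lemmas, A.2 the proofs of the theorems, and A.3 the results quoted from the literature. All upper bounds are proved under Assumption E1.

### A.1 Technical lemmas

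**Lemma A1.** *Under Assumptions 1 and E1, every word of length $j\ge3$ satisfies*
$$\mathbb E\{\hat\tau(w)-\tau_S(w)\}^2\le\frac{j^2(1+2/d)^j}K+\frac{\mu^2j^4}{r^2}.$$
*Consequently $\mathbb P(\mathcal D(S)>\varepsilon_K)\le2\mu^2K^{-\gamma/4}$.*

*Proof.* A product of $a\ge1$ population matrices has entries in $[0,\mu d^a/r]$ and trace at most $Kd^a$. The mean of $Kd^j\hat\tau(w)$ is $\operatorname{tr}(Q_{l_1}\cdots Q_{l_j})=Kd^j\tau_S(w)$, less the terms with a repeated node. The terms with $i_s=i_{s+a}$ sum to at most $(\mu d^a/r)Kd^{j-a}$. The bias is therefore at most $\mu j^2/r$.

The variance of the cycle count is at most the sum, over pairs of cycles sharing an edge variable, of the probability that both are present. Fix the first cycle, and traverse the second starting from a shared edge. There are at most $j^2$ choices of starting position and node. Each step either uses a shared variable, with at most two choices and weight one, or a new variable, with total weight at most $d$. Summing over the first cycle bounds the variance by $Kd^jj^2(2+d)^j$. This proves the first claim.

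Summing over words and using $1+2/d\le(e+1/d)^2$ gives
$$\mathbb E\,\mathcal D(S)^2\le2\mu^2k^5L^k(e+1/d)^{2k}K^{-\gamma}\le2\mu^2K^{-3\gamma/4}.$$
Markov's inequality gives the second claim. ∎

In Lemmas A2–A5, all matrices depend on an index tending to infinity, which is often suppressed. Matrices being compared have the same size. We write $\mathcal M$ for the tracial ultraproduct: the sequences of matrices bounded in spectral norm, modulo those with $\|\cdot\|_\tau\to0$ along a free ultrafilter. It is a finite von Neumann algebra, and its unitaries are represented by sequences of unitaries.

**Lemma A2.** *Let $S,S'$ be tuples. If complex unitaries $W$ satisfy $\|WS_l-S_l'W\|_\tau\to0$ for all $l$, then $\delta(S,S')\to0$.*

*Proof.* The real contraction $Y=\operatorname{Re}(e^{i\phi}W)$ satisfies $\|YS_l-S'_lY\|_\tau\to0$. Its singular values are $|\cos(\phi-\alpha_s)|$, where $e^{2i\alpha_s}$ are the eigenvalues of $W^*\overline W$. Fix $\eta\in(0,1)$. By averaging over $\phi$, we can choose $\phi$ so that a fraction at most $\eta$ of the singular values lie below $\eta$.

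Let $Z$ be an orthogonal polar factor of $Y$, and let $Y_\eta=Yf(Y^TY)$ with $f(x)=(x\vee\eta^2)^{-1/2}$. Then $\|Z-Y_\eta\|_\tau^2\le\eta$. Uniform polynomial approximation of $f$ gives $\|Y_\eta S_l-S_l'Y_\eta\|_\tau\to0$. Hence $\limsup\delta(S,S')\le2\sqrt{L\eta}$, and $\eta$ is arbitrary. ∎

**Lemma A3.** *Let $\mathcal C$ be a class of tuples.*

*(i) Suppose $\mathcal C$ is hyperfinite, $S\in\mathcal C$, and the tuples $S'$ satisfy $\tau_S(w)-\tau_{S'}(w)\to0$ for every $w$ with $|w|\ge3$. Then $\delta(S,S')\to0$.*

*(ii) If $\mathcal C$ is not hyperfinite, there is $\epsilon>0$ with the following property. For every $m$, some $S\in\mathcal C$ satisfies $\delta(S^{\oplus t},\mathcal B_m)\ge\epsilon$ for all $t\ge1$.*

*Proof.* (i) On $[-1,1]$, the function $x$ is a uniform limit of polynomials in $x^3$ without constant term. The hypothesis therefore extends to words of lengths one and two. By passing to subsequences, we may assume that every $\tau_S(w)$ converges. Let $X$ be the tuple in $\mathcal M$ represented by $S$.

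Fix $\eta>0$. By hyperfiniteness and compactness, there is a finite set $\mathcal F$ of tuples such that each $S$ is within $\eta$ of a rotated direct sum of members of $\mathcal F$. These approximants satisfy every polynomial relation common to the members of $\mathcal F$. They therefore generate a finite-dimensional subalgebra of $\mathcal M$. Thus Lemma A9 applies to $X$, and Lemma A2 finishes the proof.

(ii) Suppose the assertion fails. Then for each $i$ there is $m_i$ such that every $S\in\mathcal C$ has $\delta(S^{\oplus t},\mathcal B_{m_i})<1/i$ for some $t$, and hence for all multiples of that $t$.

Since $\mathcal C$ is not hyperfinite, there are $\epsilon_0>0$ and $S^{(j)}\in\mathcal C$ with $\delta(S^{(j)},\mathcal B_j)\ge\epsilon_0$. Their sizes satisfy $K_j>j$, and we may assume that their word traces converge. Choose $t_j$ that works for $S^{(j)}$ and all $i\le j$. The class $\{(S^{(j)})^{\oplus t_j}\}$ is hyperfinite and has the same normalized traces. As in (i), any two sequences of tuples with these limiting traces have $\delta$-distance tending to zero.

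Choose $i(j)\to\infty$ so slowly that $K_{i(j)}\le\sqrt j$ for large $j$. Take as many copies of $S^{(i(j))}$ as fit in size $K_j$, and pad with zeros. The result lies in $\mathcal B_j$ and has the same limiting traces. Its distance from $S^{(j)}$ tends to zero, a contradiction. ∎

The next lemma is a matrix version of a principle of Haagerup (1985).

**Lemma A4.** *Let $V_l,V_l'$, $l\in[L]$, be unitary matrices. Let $Y=\sum_i\zeta_ia_i$, with deterministic matrices $a_i$ and independent standard complex Gaussians $\zeta_i$. Suppose*
$$\mathbb EY^*Y=I,\qquad\|\mathbb EYY^*-I\|_{\tau,1}\to0,\qquad\mathbb E\|V'_lY-YV_l\|_\tau^2\to0.$$
*Then there are unitaries $W$ with $\|V_l'W-WV_l\|_\tau\to0$ for all $l$.*

*Proof.* Let $p$ be the spectral projection of $\mathbb EYY^*$ for $[0,2]$. Then
$$\mathbb E\|(I-p)Y\|_\tau^2\le2\|\mathbb EYY^*-I\|_{\tau,1}\to0.$$
Replace $Y$ by $pY$. The last hypothesis is preserved, and both second moments are now at most $2I$ and converge to $I$ in $\|\cdot\|_{\tau,1}$. Wick's formula gives
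$$\mathbb E\tau((Y^*Y)^2)=\tau((\mathbb EY^*Y)^2)+\tau((\mathbb EYY^*)^2)\le8.$$

Fix $m$. Take $m$ independent copies of $Y$ and truncate their singular values at $m$, obtaining $Y_1,\dots,Y_m$. Truncation is the Frobenius projection onto a spectral-norm ball. It is therefore 1-Lipschitz and commutes with $X\mapsto V_l'XV_l^*$, so $\mathbb E\|V'_lY_s-Y_sV_l\|_\tau^2\to0$. The fourth moment bound gives
$$\mathbb E\Big\|\frac1m\sum_sY_s^*Y_s-I\Big\|_{\tau,1}\le\sqrt{8/m}+8/m^2+o(1),$$
and likewise for $Y_sY_s^*$. Choose realizations by Markov's inequality and put $b_s=Y_s/\sqrt m\in\mathcal M$. Then $V'_lb_s=b_sV_l$, and both $\sum_s b_s^*b_s$ and $\sum_s b_sb_s^*$ are within $C/\sqrt m$ of the identity in $L^1$.

Let $\mathcal A$ be the commutant of the unitaries $V_l\oplus V_l'$ in the $2\times2$ matrices over $\mathcal M$. It contains the two coordinate projections $e_1,e_2$ and the matrices whose only nonzero entry is $b_s$ in position $(2,1)$. Its center-valued trace $\mathcal T$ is an $L^1$ contraction with $\mathcal T(x^*x)=\mathcal T(xx^*)$. Hence $\|\mathcal T(e_1)-\mathcal T(e_2)\|_1\le C/\sqrt m$ for every $m$, and so $\mathcal T(e_1)=\mathcal T(e_2)$.

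In a finite von Neumann algebra, projections with equal center-valued traces are equivalent. The partial isometry from $e_1$ to $e_2$ gives a unitary $W\in\mathcal M$ with $V_l'W=WV_l$. This holds for every free ultrafilter, which proves the lemma. ∎

**Lemma A5.** *Let $S,S'$ be tuples and $k\to\infty$. Suppose $\log\dim_k(S)=o(k)$ and $|\tau_S(w)-\tau_{S'}(w)|\le e^{-k}$ for $3\le|w|\le k$. Then $\delta(S,S')\to0$.*

*Proof.* We construct the Gaussian matrix required by Lemma A4. Put $V_0=I$ and $V_l=\exp(iS_l^3)$. The cube ensures that no words of length one or two occur. For $u\in\{0,\dots,L\}^t$, let $V_u=V_{u_1}\cdots V_{u_t}$, and define $V_u'$ from $S'$ in the same way. These are unit vectors in the Hilbert space $\mathcal H$ of complex $K\times K$ matrices with inner product $\langle x,y\rangle=\tau(x^*y)$. Write $\lambda(x)$ for left multiplication by $x$, and $|y\rangle\langle x|$ for the operator $z\mapsto\langle x,z\rangle y$.

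*Step 1: matching the words.* Let $t_0=\lfloor ck\rfloor$ and $N=(L+1)^{t_0}$. Expand a product of at most $2t_0$ factors $\exp(\pm iS_l^3)$ in words. The coefficients of the words of length $3p$ have total modulus at most $(2t_0)^p/p!$. Thus all coefficients have total modulus at most $e^{2t_0}$, and those of words longer than $k$ have total modulus at most $e^{2et_0-k/3}$.

For small $c=c(L)$, it follows that $N^2\le e^{k/8}$ and that, for $|u|=|v|=t_0$,
$$|\langle V_u,V_v\rangle-\langle V'_u,V'_v\rangle|\le3e^{-k/4},\qquad\operatorname{dist}\big(V_u,\operatorname{span}\{w(S):|w|\le k\}\big)\le e^{-k/4}.\tag{A1}$$
Let $F,F':\mathbb C^N\to\mathcal H$ have columns $V_u$ and $V_u'$, and put $|F|=(F^*F)^{1/2}$. Minimizing over unitaries $\mathcal J$ of $\mathcal H$ and using Lemma A11(ii),
$$\min_{\mathcal J}\|\mathcal JF-F'\|_F^2=\|F\|_F^2+\|F'\|_F^2-2\big\||F'||F|\big\|_*\le\big\||F|-|F'|\big\|_F^2\le\|F^*F-F'^*F'\|_*\le3e^{-k/8}.$$
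Fix a minimizer. Shorter words can be padded with $V_0$, so
$$\epsilon':=\max_{|u|\le t_0}\|\mathcal JV_u-V_u'\|_\tau\to0.$$

*Step 2: entropy.* Let $\Omega_t=\mathbb E_u|V_u\rangle\langle V_u|$, with $u$ uniform of length $t$. Let $H_t=-\operatorname{tr}(\Omega_t\log\Omega_t)$, so that $H_0=0$. The operator $\Omega_{t_0}$ has rank at most $N$. By (A1), its $\dim_k(S)$ largest eigenvalues sum to at least $1-e^{-k/2}$. Hence
$$H_{t_0}\le\log2+\log\dim_k(S)+e^{-k/2}\log N=o(k).$$
We can therefore choose $t<t_0$ with $H_{t+1}-H_t\le H_{t_0}/t_0\to0$.

The operator $\Omega_{t+1}$ is the average of the $L+1$ operators $\Omega_{t,a}=\lambda(V_a)\Omega_t\lambda(V_a)^*$, each of entropy $H_t$. Thus
$$H_{t+1}-H_t=\frac1{L+1}\sum_{a=0}^L\operatorname{tr}\{\Omega_{t,a}(\log\Omega_{t,a}-\log\Omega_{t+1})\}.$$
By Lemma A11(ii), $\|\Omega_{t,a}^{1/2}-\Omega_{t+1}^{1/2}\|_F\to0$ for each $a$. Comparing $a=l$ with $a=0$ gives
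$$\|\lambda(V_l)\Omega_t^{1/2}-\Omega_t^{1/2}\lambda(V_l)\|_F\to0.$$
Also,
$$\|\{\lambda(V_l')\mathcal J-\mathcal J\lambda(V_l)\}\Omega_t^{1/2}\|_F^2=\mathbb E_u\|V_l'\,\mathcal J(V_u)-\mathcal J(V_lV_u)\|_\tau^2\le4\epsilon'^2.$$
Therefore $\xi=\mathcal J\Omega_t^{1/2}$ satisfies
$$\|\lambda(V_l')\xi-\xi\lambda(V_l)\|_F\to0.\tag{A2}$$

*Step 3: a Gaussian intertwiner.* Let $G$ have independent circular complex Gaussian entries of variance $1/K$. Define a linear map $\mathcal Y$ on the operators of $\mathcal H$ by $\mathcal Y(|y\rangle\langle x|)=yGx^*$. Since $\mathbb EG^*xG=\tau(x)I$, checking on rank-one operators gives
$$\mathbb E\langle\mathcal Y(\xi_1),\mathcal Y(\xi_2)\rangle=\operatorname{tr}(\xi_1^*\xi_2),\qquad\mathcal Y(\lambda(x)\xi_1\lambda(y))=x\,\mathcal Y(\xi_1)\,y.$$
Put $Y=\mathcal Y(\xi)$. By (A2), $\mathbb E\|V_l'Y-YV_l\|_\tau^2\to0$. For every matrix $x$,
$$\mathbb E\tau(Y^*Yx)=\operatorname{tr}(\Omega_t\lambda(x))=\mathbb E_u\tau(V_u^*xV_u)=\tau(x),$$
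so $\mathbb EY^*Y=I$. Similarly, $\mathbb E\tau(xYY^*)=\mathbb E_u\langle\mathcal JV_u,x\,\mathcal JV_u\rangle$, which is within $2\epsilon'\|x\|_2$ of $\mathbb E_u\langle V'_u,xV'_u\rangle=\tau(x)$. Hence $\|\mathbb EYY^*-I\|_{\tau,1}\le2\epsilon'$.

Lemma A4 now gives unitaries that asymptotically intertwine $V_l$ and $V_l'$. The map $x\mapsto e^{ix^3}$ is injective on $[-1,1]$. Thus $S_l=f(V_l)$ and $S_l'=f(V_l')$ for one fixed continuous function $f$ on the circle. Approximate $f$ by trigonometric polynomials and apply Lemma A2. ∎

Let $F$ be a multigraph, with loops allowed, whose edges carry colors $l(e)\in[L]$. For a tuple of size $D$, define
$$\hom(F,S)=\sum_{\phi:V(F)\to[D]}\ \prod_{e=ij\in E(F)}S_{l(e),\phi(i)\phi(j)}.$$

**Lemma A6.** *Let $\nu,\nu'$ be priors on stochastic tuples of size $D$ with all $|DS_{l,uv}-1|\le\eta$. Suppose $\mathbb E_\nu\hom(F,S)=\mathbb E_{\nu'}\hom(F,S)$ for all $F$ with at most $h$ edges. Draw the labels uniformly among those with $r$ nodes in each community. If $d\le r/2$, the two laws of the network satisfy*
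$$\operatorname{TV}(\mathbb P_\nu,\mathbb P_{\nu'})\le2(LD^3\eta^2d)^{(h+1)/2}.$$

*Proof.* Put $z=(LD^3\eta^2d)^{-1}$. We may assume $z\ge1$ and $D\ge2$. Let $N=Dr$, $p=d/N$, $\kappa=p/(1-p)\le2d/N$ and $C_l=DS_l-J_D$. The edge probabilities are $p(1+C_{l,g_ig_j})$.

Let $\mathbb P_0$ have all edge probabilities equal to $p$. Products of standardized edge variables, indexed by sets $F$ of colored edges, form an orthonormal basis of $L^2(\mathbb P_0)$. In this basis, the likelihood ratio for $S$ has coefficients
$$a_S(F)=\kappa^{|F|/2}\,\mathbb E_g\prod_{(l,ij)\in F}C_{l,g_ig_j}.$$
The expectation is an average over injections of $V(F)$ into $[N]$. By inclusion–exclusion over identifications of vertices, it is a fixed linear combination of values $\hom(F',S)$, where $F'$ has at most $|F|$ edges. The two mixtures thus have equal coefficients for $|F|\le h$.

For independent labelings $g,g'$, since $z\kappa\eta^2\le1$,
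$$\sum_Fz^{|F|}a_S(F)^2=\mathbb E\prod_{l,\,i<j}(1+z\kappa C_{l,g_ig_j}C_{l,g'_ig'_j})\le\mathbb E\exp\Big(z\kappa\sum_{l,\,i<j}C_{l,g_ig_j}C_{l,g'_ig'_j}\Big).$$
Let $R_{uv}=|\{i:g_i=u,\,g_i'=v\}|-r/D$. The rows of $C_l$ sum to zero, so
$$\sum_{i,j}C_{l,g_ig_j}C_{l,g_i'g_j'}=\operatorname{tr}(R^TC_lRC_l)\le D^2\eta^2\|R\|_F^2.$$
The terms with $i=j$ have total modulus at most $N\eta^2$. The exponent is therefore at most $1+\|R\|_F^2/(D^2r)$. Each $R_{uv}$ is a centered hypergeometric variable, so $\mathbb E\exp(R_{uv}^2/r)\le\sqrt2$ by Lemma A11(iii). Convexity gives $\sum_Fz^{|F|}a_S(F)^2\le e\sqrt2<4$.

For each $S$, and hence for each mixture, the terms with $|F|>h$ have $L^2$ norm at most $2z^{-(h+1)/2}$. Total variation is at most half the $L^2$ distance between the likelihood ratios. ∎

We next construct the hard family for two layers. Let $K$ be large, and set
$$m=\lfloor3\log K/\log\log K\rfloor,\qquad b=\lfloor K/(8m)\rfloor,\qquad q=bm\sim K/8.$$
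Greedy selection gives at least $m!/(2^m\lfloor m/2\rfloor!)=K^{3/2+o(1)}$ permutations of $[m]$ that pairwise differ in at least $m/2$ places. Let $R_1,\dots,R_b$ be the matrices of $b$ of them. With $\Pi_1,\Pi_2$ from Lemma A10, put
$$P_1=I_b\otimes\Pi_1,\qquad P_2=I_b\otimes\Pi_2,\qquad P_3=R_1\oplus\dots\oplus R_b.$$
For $\sigma\in\{\pm1\}^q$, let $D_\sigma=\operatorname{diag}(\sigma)$ and define
$$T_1=\frac14\begin{pmatrix}I&&&\\&2I&&\\&&3I&\\&&&4I\end{pmatrix},\qquad T_2=\frac14\begin{pmatrix}D_\sigma&I&I&I\\I&I&P_1&P_2\\I&P_1^T&I&P_3\\I&P_2^T&P_3^T&I\end{pmatrix},$$
with $T_l=0$ for $l\ge3$. Let $E_2$ be the entrywise absolute value of $T_2$, and $E_l=I_{4q}$ for $l\ne2$. Each $E_l$ is stochastic, does not depend on $\sigma$, and satisfies $|T_{l,uv}|\le E_{l,uv}$. For $0<\eta\le1/2$, set
$$S_l^\sigma=\Big\{E_l\otimes\tfrac12\begin{pmatrix}1&1\\1&1\end{pmatrix}+\eta T_l\otimes\tfrac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\Big\}\oplus I_{K-8q}.$$
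This tuple belongs to $\mathcal G_{8m}$, and its first $8q$ communities form $4q$ pairs. Fix which nodes belong to each pair and to each remaining community. Split each pair uniformly at random into two halves of $r$ nodes. Let $\mathbb P_\sigma$ be the resulting law of the network, and $\mathbb P_\circ$ the law when $\eta=0$.

The matrices $P_1,P_2,P_3$ force any good rotation to be nearly diagonal, so an estimator must learn the individual signs. The network carries little information about those signs.

**Lemma A7.** *(i) For large $K$, if $\sigma,\sigma'$ differ in at least $q/4$ places, then $\delta(S^\sigma,S^{\sigma'})\ge c\eta$ for an absolute constant $c$.*

*(ii) If $Ld\eta^2\le1/8$, then $\operatorname{KL}(\mathbb P_\sigma\|\mathbb P_\circ)\le16Lqd\eta^2$.*

*Proof.* (i) A change of basis independent of $\sigma$ turns $S_l^\sigma$ into $(E_l\oplus I)\oplus\eta T_l$. Write $\delta(S^\sigma,S^{\sigma'})=\eta\epsilon$, and let $Z$ attain the minimum in this basis. Put $\epsilon_1=\epsilon+m^{-1/2}$. We may assume $\epsilon_1\le1$. Write $X\approx X'$ when $\|X-X'\|_F\le C\epsilon_1\sqrt K$.

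The first layer has eigenvalues $1$ and $\eta s/4$, $s=1,\dots,4$, with gaps at least $\eta/4$. Index these eigenspaces by $0,1,\dots,4$. The off-diagonal blocks of $Z$ then have total Frobenius norm at most $4\epsilon\sqrt K$. In particular, the contraction $Y=Z_{11}$ has $\|Y\|_F^2\ge q-16\epsilon^2K$.

Consider the blocks $(s,s')$ of $ZS_2^\sigma-S_2^{\sigma'}Z$ with $s,s'\ge1$, and divide by $\eta$. They do not involve $E_2$. The blocks $(1,s)$ with $s\ge2$ give $Z_{ss}\approx Y$. The blocks $(2,3),(2,4),(3,4)$ and $(1,1)$ then give
$$YP_i\approx P_iY\quad(i=1,2,3),\qquad YD_\sigma\approx D_{\sigma'}Y.\tag{A3}$$

Average $Y$ over conjugation by $I_b\otimes\Pi$, with $\Pi$ ranging over all permutation matrices. The result is a contraction
$$Y_1\otimes(I-J_m/m)+Y_2\otimes J_m/m.$$
This averaging projects each $m\times m$ block onto $\operatorname{span}\{I,J_m\}$. By Lemma A10 and (A3), the result is $\approx Y$. Since $\|Y_1-Y_2\|_F\le2\sqrt b$, we obtain $Y\approx Y_1\otimes I$. Next,
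$$\|(Y_1\otimes I)P_3-P_3(Y_1\otimes I)\|_F^2=\sum_{a,a'}(Y_1)_{aa'}^2\|R_a-R_{a'}\|_F^2\ge m\sum_{a\ne a'}(Y_1)_{aa'}^2.$$
Hence $Y\approx\Lambda$, where $\Lambda=\operatorname{diag}(Y_1)\otimes I$ is a diagonal contraction. The bound on $\|Y\|_F$ and the last relation in (A3) now yield
$$\frac q4\le\sum_i(1-\Lambda_{ii}^2)+\frac14\sum_i\Lambda_{ii}^2(\sigma_i-\sigma_i')^2\le C\epsilon_1K.$$
As $m\to\infty$, this bounds $\epsilon$ away from zero.

(ii) Let $x_i=\pm1$ record the half containing node $i$. For nodes $i,j$ in pairs $u,v$, the edge probability is $d(E_{l,uv}+\eta T_{l,uv}x_ix_j)/(2r)$. With an independent copy $x'$ and $z_i=x_ix_i'$,
$$1+\chi^2(\mathbb P_\sigma\|\mathbb P_\circ)=\mathbb E\prod_{l,\,i<j}(1+\kappa_{l,uv}z_iz_j),\qquad0\le\kappa_{l,uv}\le d\eta^2E_{l,uv}/r.$$
Let $X_u=\sum_{i\in u}z_i$. Since $E_l$ is symmetric and stochastic, the product is at most
$$\exp\Big(\frac12\sum_{l,u,v}\kappa_{l,uv}X_uX_v\Big)\le\exp\Big(\frac{Ld\eta^2}{2r}\sum_uX_u^2\Big).$$
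The $X_u$ are independent. Each is a centered sum of $r$ draws without replacement from values $\pm2$. Lemma A11(iii) gives $1+\chi^2\le(1-4Ld\eta^2)^{-2q}$, and $\operatorname{KL}\le\log(1+\chi^2)$ finishes the proof. ∎

**Lemma A8.** *Under Assumption E1, if $d\ge1$, then $\mathbb E\max_{x\in\{\pm1\}^n}\|(A_l-Q_l)x\|_2^2\le Cnd$.*

*Proof.* Split $A_l-Q_l$ into its diagonal and its two triangular parts. The diagonal contributes at most $n$. Let $W$ be one triangular part, so that its rows are independent. Let $N_i$ count the edges in row $i$ of that part.

If $N_i>2d$, then $|(Wx)_i|\le N_i+d\le3(N_i-\mathbb EN_i)$ for every $x$. Such rows contribute at most $9nd$ in expectation.

For fixed $x$, put $y_i=(Wx)_i\mathbf 1\{N_i\le2d\}$, so that $|y_i|\le3d$. Bernstein's inequality gives $\mathbb P(|y_i|>s)\le2e^{-s^2/(4d)}$, and hence $\mathbb Ee^{y_i^2/(8d)}\le3$. By independence and Jensen's inequality, $\mathbb E\max_x\sum_iy_i^2\le8d\log(2^n3^n)$. ∎

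### A.2 Main proofs

We use the standard two-prior argument. Suppose two priors put mass $1-o(1)$ on sets at $\delta$-distance at least $s$, and the total variation distance between the network laws tends to zero. Then the minimax risk is at least $(1-o(1))s^2/8$. Choosing such priors by matching moments follows Lepski, Nemirovski and Spokoiny (1999).

#### Proof of Theorem 1

The coverage bound is Lemma A1.

**Part (a).** On the event $\mathcal D(S)\le\varepsilon_K$, both $S$ and $\hat S$ belong to $\hat{\mathcal S}$. Every $S'\in\hat{\mathcal S}$ then satisfies
$$|\tau_S(w)-\tau_{S'}(w)|\le2\varepsilon_K\le2e^{-7k},\qquad3\le|w|\le k.\tag{A4}$$
By Lemma A3(i), the supremum of $\delta(S,S')$ over such pairs with $S\in\mathcal C$ tends to zero. The complementary event has vanishing probability, and the loss is bounded.

**Part (b).** Take $\epsilon$ from Lemma A3(ii), and put $\alpha=\epsilon^2/(32L)$. Fix $\beta>0$ and an integer $h\ge2/\beta$. For a stochastic tuple $S$ of size $D$, let
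$$\Phi(S)=\big(\hom(F,S)/D^{c(F)}\big)_F.$$
Here $F$ ranges over the finitely many colored multigraphs with at most $h$ edges and no isolated vertices, and $c(F)$ counts components. Keeping only the edges of a spanning forest shows that each coordinate lies in $[0,1]$. Also $\Phi(S^{\oplus t})=\Phi(S)$.

Let $\mathcal K$ be the convex hull of $\Phi(\mathcal C)$, and let $x_0$ be in its relative interior. The set $(1-\alpha)\overline{\mathcal K}+\alpha x_0$ is a compact subset of the relative interior and contains $x_0$. It is covered by finitely many simplices with vertices in $\mathcal K$. Hence it lies in the convex hull of $\Phi(\mathcal F)$ for a finite set $\mathcal F\subset\mathcal C$. Let $m$ be the largest size in $\mathcal F$.

Now choose $S\in\mathcal C$ with $\delta(S^{\oplus t},\mathcal B_m)\ge\epsilon$ for all $t$. There are priors $\nu_0,\nu'$ on $\mathcal F$ with
$$\mathbb E_{\nu_0}\Phi=x_0,\qquad\mathbb E_{\nu'}\Phi=(1-\alpha)\Phi(S)+\alpha x_0.$$
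Let $\nu$ select $S$ with probability $1-\alpha$ and otherwise draw from $\nu_0$. Replace each tuple in $\mathcal F\cup\{S\}$ by a direct power of one common size $D$. Then $\nu,\nu'$ satisfy Lemma A6 with $\eta=D$, and $D$ does not depend on $K$.

For $K$ divisible by $D$, take the direct sum of $K/D$ independent draws from $\nu$, or from $\nu'$. Both sums belong to $\mathcal C$. Fix the nodes of each summand and randomize the labels within it. The summands generate independent networks. At $d=K^{-\beta}$, the total variation distance is therefore at most
$$2K(LD^5K^{-\beta})^{(h+1)/2}\to0.$$

Under $\nu'$ the sum lies in $\mathcal B_m$. Under $\nu$, with probability tending to one, a fraction at most $2\alpha$ of the summands come from $\nu_0$. The sum is then within $\sqrt{8L\alpha}=\epsilon/2$ of a direct power of $S$, and so at distance at least $\epsilon/2$ from $\mathcal B_m$. Thus $\limsup\mathcal R(\mathcal C)\ge\epsilon^2/32$, whatever the value of $\beta$.

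Finally, choose increasing $K_i$ at which the risk for $d=K_i^{-1/i}$ exceeds $\epsilon^2/64$. Put $d=1/\log K$ at all other $K$. This sequence satisfies $d\ge K^{-o(1)}$. ∎

#### Proof of Theorem 2

**Part (a), upper bound.** The bound is trivial if $k<7L$. Otherwise let $h$ be the largest odd integer at most $k/(7L)$. Let $S,S'$ be commuting tuples satisfying (A4), with joint empirical spectral distributions $\pi,\pi'$ on $[-1,1]^L$. Matching joint eigenvectors gives $\delta(S,S')\le W_2(\pi,\pi')$, the quadratic Wasserstein distance.

With $\mathsf T_h$ the Chebyshev polynomial, put
$$F(t)=\{\mathsf T_h(t)/(ht)\}^2,\qquad\chi(x)=\Big\{1-\prod_lF(x_l)\Big\}^2.$$
The even polynomial $F$ satisfies $F(0)=1$, $0\le F\le1$ and $t^2F(t)\le h^{-2}$ on $[-1,1]$. Thus $\chi$ vanishes to order four at zero, and $(1-\chi(x))\|x\|_2^2\le2L/h^2$.

Define a Markov kernel $\mathsf K$ as follows. With probability $1-\chi(x)$, send $x$ to zero. Otherwise send each coordinate $x_l=\cos\alpha_l$ to $\cos(\alpha_l+\theta_l)$. Here the $\theta_l$ are independent with the Jackson density on $[-\pi,\pi]$, proportional to $\{\sin(h\theta/2)/\sin(\theta/2)\}^4$. This density is a trigonometric polynomial of degree $2h-2$ with second moment $O(h^{-2})$. Hence $\mathsf K$ moves every distribution by at most $C/h$ in $W_2$.

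For $|f|\le1$, the function $\mathsf Kf$ is a polynomial, bounded by one on the cube, of degree at most $6h$ in each variable. Its nonconstant monomials have total degree between $4$ and $k$. Its Chebyshev coefficients are at most $2^L$ in modulus, and the coefficients of $\mathsf T_j$ have total modulus at most $3^j$. So the monomial coefficients of $\mathsf Kf$ have total modulus at most $3^{7hL}\le3^k$.

By (A4), $\operatorname{TV}(\pi\mathsf K,\pi'\mathsf K)\le2\cdot3^ke^{-7k}$. Therefore $W_2(\pi,\pi')\le C/k$. Lemma A1 gives risk at most $C/k^2$, as required.

**Part (a), lower bound.** Set
$$\eta^2=\frac1{8L(1+ed)},\qquad h=6\vee\Big\lceil\frac{4\log K}{\log(e+1/d)}\Big\rceil.$$
Consider the commuting tuples of size two with
$$S_1=\frac12\begin{pmatrix}1+t&1-t\\1-t&1+t\end{pmatrix},\qquad S_l=J_2/2\quad(l\ge2).$$
For $s$ uniform on $[h]$, let $t=\eta\cos(2\pi s/h)$ under $\nu$, and $t=\eta\cos((2s+1)\pi/h)$ under $\nu'$. The moments of $t$ agree through order $h-1$. Also $\hom(F,S)$ is a polynomial in $t$ of degree at most $|E(F)|$.

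Take $\lfloor K/2\rfloor$ independent summands, adding one of size one if $K$ is odd. By Lemma A6, the total variation distance is at most $K(e+1/d)^{-h/2}\le1/K$.

Under $\nu$, the event $|t|\le\eta/2$ has probability at least $1/6$. Such a value of $t$ is at distance at least $c\eta/h$ from $1$ and from every value possible under $\nu'$. With probability tending to one, at least $K/20$ eigenvalues of the first layer are of this kind. The Hoffman–Wielandt inequality gives separation $c\eta/h$, and hence risk at least $c\eta^2/h^2$.

**Part (b), lower bound.** By the Varshamov–Gilbert bound, there are at least $e^{q/8}$ sign vectors that pairwise differ in at least $q/4$ places. Apply Lemma A7 with $\eta^2=\{512L(1\vee d)\}^{-1}$. Each divergence from $\mathbb P_\circ$ is at most $q/32$. By Fano's inequality, any rule for identifying the sign vector errs with probability at least $1/2$ for large $K$. With $m$ as in that construction,
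$$\mathcal R(\mathcal C_{\rm all})\ge\mathcal R(\mathcal G_{8m})\ge c\,(1\wedge d^{-1}).\tag{A5}$$

**Part (b), upper bound.** For $d<1$ use the zero estimator. Let $d\ge1$. As in Guédon and Vershynin (2016), we control the program (2) by a Grothendieck-type inequality. Put $W_l=A_l-Q_l$ and $P^\star=UU^T$, which is feasible in (2). Define
$$a^2=\sum_l\|(I-\hat P)^{1/2}Q_l\|_F^2,\qquad b^2=\max_{P\text{ feasible}}\sum_l\langle W_l^2,P\rangle.$$
Lemmas A8 and A11(i) give $\mathbb Eb^2\le C\mu Kd$. Since $Q_l=P^\star Q_l=Q_lP^\star$, optimality of $\hat P$ gives
$$0\le\sum_l\langle A_l^2,\hat P-P^\star\rangle\le-a^2-2\sum_l\operatorname{tr}\{P^\star W_l(I-\hat P)Q_l\}+b^2\le-a^2+2ab+b^2.$$
Thus $a\le3b$, and $(\sum_l\|\tilde Q_l-Q_l\|_F^2)^{1/2}\le b+2a\le7b$.

Among projections $\Pi$ of rank $K$, the choice $\hat U\hat U^T$ minimizes $\sum_l\|(I-\Pi)\tilde Q_l\|_F^2$. The value at $P^\star$ is at most $(7b)^2$. Projecting $\tilde Q_l$ on both sides therefore gives
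$$d^2\sum_l\|\hat U\tilde S_l\hat U^T-US_lU^T\|_F^2\le(21b)^2.$$

Take a singular value decomposition $\hat U^TU=O_1\operatorname{diag}(s)O_2^T$. Put $X=O_1^T\tilde S_lO_1$ and $Y=O_2^TS_lO_2$. Because $0\le s_u\le1$,
$$\|\hat U\tilde S_l\hat U^T-US_lU^T\|_F^2=\sum_{u,v}(X_{uv}^2+Y_{uv}^2-2s_us_vX_{uv}Y_{uv})\ge\tfrac12\|X-Y\|_F^2.$$
The rotation $O_1O_2^T$ is the same for all layers. Hence $\mathbb E\,\delta(\tilde S,S)^2\le C\,\mathbb Eb^2/(Kd^2)\le C\mu/d$. ∎

#### Proof of Theorem 3

Follow the proof of Theorem 1(a), applying Lemma A5 to (A4) in place of Lemma A3(i). ∎

#### Proof of Theorem 4

Part (b) is (A5). For part (a), there are at most $m(m+1)^{\Delta m}$ labeled graphs with at most $m$ vertices and maximum degree at most $\Delta$. A tuple supported on one such graph has at most $N=L(\Delta+1)m$ free entries. Regard these entries as indeterminates. Words of length at most $k$ are then matrices of polynomials of degree at most $k$.

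A linear relation among words that holds for all these generic tuples also holds for every $S\in\mathcal G_m$. Hence
$$\dim_k(S)\le m^3(m+1)^{\Delta m}\binom{k+N}N.$$
For fixed $d$ we have $k\asymp\log K$. The hypothesis gives $m\log(m+1)=o(k)$ and $N=o(k)$, so $\log\dim_k(S)=o(k)$ uniformly. Theorem 3 applies. ∎

#### Proof of Theorem 5

The upper bounds use the distribution of the network only through Lemmas A1 and A8 and the feasibility of $UU^T$ in (2). All three hold under Assumption E1. None of the other steps in those proofs uses stochasticity. ∎

### A.3 Auxiliary lemmas

**Lemma A9** (Jung, 2007, Lemmas 2.6 and 2.9, based on Connes, 1976). *Let $X_1,\dots,X_L$ be self-adjoint elements of a tracial ultraproduct $\mathcal M$ of matrix algebras. Suppose that, for every $\eta>0$, some finite-dimensional unital $*$-subalgebra of $\mathcal M$ is within $L^2$ distance $\eta$ of each $X_l$. Then for every $\epsilon>0$ there are $h$ and $\eta'>0$ with the following property. If two lists $S,S'$ of Hermitian matrices of the same size have normalized traces within $\eta'$ of those of $X$ on all words of length at most $h$, then a unitary $W$ satisfies $\max_l\|WS_lW^*-S'_l\|_\tau<\epsilon$.*

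**Lemma A10** (from Bordenave and Collins, 2019, Theorem 4). *For all large $m$, there are $m\times m$ permutation matrices $\Pi_1,\Pi_2$ such that, for every real matrix $X$,*
$$\operatorname{dist}_F(X,\operatorname{span}\{I,J_m\})^2\le2\sum_{i=1}^2\|X\Pi_i-\Pi_iX\|_F^2.$$

Their theorem shows that, for two independent uniform permutations, the largest eigenvalue of $X\mapsto\sum_i(\Pi_iX\Pi_i^T+\Pi_i^TX\Pi_i)$ on $\{I,J_m\}^\perp$ converges in probability to $2\sqrt3$. The stated form follows because $4-2\sqrt3>1/2$.

**Lemma A11.**

*(i) (Nesterov, 1998.) If $H,P\succeq0$ and all $P_{ii}\le1$, then $\langle H,P\rangle\le\frac\pi2\max_{x\in\{\pm1\}^n}x^THx$.*

*(ii) (Powers–Størmer and quantum Pinsker inequalities.) If $X,Y\succeq0$, then $\|X^{1/2}-Y^{1/2}\|_F^2\le\|X-Y\|_*$. If both have trace one, then $\|X-Y\|_*^2\le2\operatorname{tr}\{X(\log X-\log Y)\}$.*

*(iii) (Hoeffding, 1963.) Let $R$ be the centered sum of $r$ draws without replacement from a population contained in an interval of length $\ell$. Then $\mathbb Ee^{sR}\le e^{s^2r\ell^2/8}$. By Gaussian integration, $\mathbb Ee^{\theta R^2/r}\le(1-\theta\ell^2/2)^{-1/2}$ for $0\le\theta<2/\ell^2$.*
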